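# Escalation in Repeated Dollar Auctions: The Exact Rate at Which Learners Reach Equilibrium

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study whether learning bidders who meet repeatedly in Shubik's dollar auction stop escalating, and how fast. Our results cover all learners that are mean-based at a polynomial rate, including versions of exponential weights, Q-learning and the bandit algorithm ELP. They hold in every generic two-player game of perfect information.

If the players average their payoffs with step size $t^{-r}$, where $r<1$, all but an $O(1/\log T)$ fraction of the first $T$ rounds end in a Nash equilibrium outcome. If they use plain averages, only $O(\log\log T)$ of the $\log_2T$ doubling periods contain a constant fraction of other outcomes. We show that both rates are exact: the standard algorithms attain them in a fixed auction with three strategies per bidder. In particular, exponential weights with its usual learning rate can fail to converge, even in time average, in a generic game of perfect information. Finally, we show that three mean-based bidders can escalate in a constant fraction of all rounds.

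**Keywords:** dollar auction; learning in games; weak dominance

## 1. INTRODUCTION

When two parties compete for a prize and neither recovers what it spends, each has a reason to spend a little more. Shubik's dollar auction [21] is the standard model of this trap. O'Neill [18] showed that bidders who use backward induction avoid it, while Leininger [12] found mixed equilibria in which they do not. Both analyses assume that each bidder knows her opponent.

Waniek, Tran-Thanh and Michalak [22] replaced this knowledge with experience. They asked whether repeated encounters can prevent escalation, and proved regret bounds for the bandit algorithm ELP [14]. For two learners they treated the zero-sum case of a non-spiteful and a malicious bidder, where average payoffs converge to the value of the game. This leaves open the ordinary auction between two profit maximisers, convergence in strategy, and auctions with more bidders.

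The difficulty is that backward induction rests on *weak* dominance. A learner receives no evidence about a threat that is never tested. Her behaviour off the path of play can therefore drift until the equilibrium breaks.

The two closest results give no rate for this process. Kolumbus and Nisan [11] show that mean-based learners avoid weakly dominated strategies *if* their empirical play converges. Xu [23] shows that approximate best-response dynamics in continuous time stay near equilibrium most of the time in generic games of perfect information.

We determine the exact rate, without assuming convergence. Suppose that the players average their payoffs with step size $\rho_t=t^{-r}$, and put
$$\Psi(T)=\sum_{t=2}^T\frac{\rho_t}{\ln t}=\begin{cases}\Theta(\log\log T)&\text{if } r=1,\\ \Theta(T^{1-r}/\log T)&\text{if } 0<r<1.\end{cases}$$
Give round $t$ the mass $\rho_t$. Our contributions are as follows.

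- In every finite game, outside rounds of total mass $O(\Psi(T))$, mean-based play stays in sets on which no strategy is weakly dominated (Theorem 4).
- In generic two-player games of perfect information, the same bound holds for rounds with a non-equilibrium outcome, and for the accumulated equilibrium gap of the average strategies. In the dollar auction it bounds escalation (Theorem 7).
- The bound is attained by exponential weights, lazy gradient ascent, Tsallis regularisation, perturbed-leader algorithms and suitably tuned ELP (Theorem 9). Infinitely often, nearly half of the averaged history consists of escalated auctions.

Finally, the equilibrium guarantee fails with three bidders (Theorem 11).

Sections 2 and 3 describe the model and the algorithms. Sections 4 and 5 prove the upper bounds, and Section 6 the lower bound. We then turn to three bidders, related work and conclusions. A notation table is in the Appendix.

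## 2. PRELIMINARIES

### 2.1 The Dollar Auction

Players 0 and 1 compete for a stake $s>0$, and each has budget $b$. They alternate in making increasing integer bids of at most $b$. The starter is fixed or drawn at random, and she may offer the first turn to her opponent instead of bidding. Any other pass ends the auction, as does a bid of $b$. The highest bidder, if there is one, receives $s$, and both players pay their last bids. The auction *escalates* if more than one player bids.

Let $p_i$ be the profit of player $i$. With spitefulness $\sigma_i\in[0,1]$, her utility is $u_i=(1-\sigma_i)p_i-\sigma_ip_j$ [5]. She is *non-spiteful* if $\sigma_i=0$.

The bids permitted after each history may be restricted arbitrarily, but not bidding is always permitted. A strategy picks a permitted move after every history of the current auction. Unlike in [22], it may depend on more than the two standing bids.

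The auction is *tie-free* if no permitted bid exceeds the bidder's own standing bid by exactly $s$. This is automatic when $s$ is not an integer. Some such assumption is needed to exclude escalating mixed equilibria.

### 2.2 The Learning Model

Consider a finite game with strategy sets $\mathcal S_i$, utilities $u_i$ and profile set $Z=\prod_i\mathcal S_i$. A *play* is a sequence $z_1,z_2,\ldots$ in $Z$.

Fix $r\in(0,1]$, common to all players, and let $\rho_t=t^{-r}$. The average of a sequence $X_t$ is defined by $\bar X_t=(1-\rho_t)\bar X_{t-1}+\rho_tX_t$. For $r=1$ this is the plain average. For $r<1$ it favours recent rounds, as in Q-learning [13].

Put $W_1=1$, $W_t=W_{t-1}/(1-\rho_t)$ and $\omega_t=\rho_tW_t$. We call $\omega_t$ the *weight* of round $t$. Then $W_t=\sum_{\ell\le t}\omega_\ell$ and $\bar X_t=\sum_{\ell\le t}\omega_\ell X_\ell/W_t$. The weights are non-decreasing, since $\omega_{t+1}/\omega_t=t^r/((t+1)^r-1)\ge1$. For $t\le t'$ with $\rho_t\le1/2$ we have
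$$\frac{W_{t'}}{W_t}\ge\frac{t'}{t},\qquad \sum_{t<\ell\le t'}\rho_\ell\le\ln\frac{W_{t'}}{W_t}\le2\sum_{t<\ell\le t'}\rho_\ell.\tag{1}$$

The *score* of $f\in\mathcal S_i$ is $U_t(f)=\sum_{\ell\le t}\omega_\ell u_i(f,z_{\ell,-i})$. In round $t$, strategy $f$ *trails by* $\max_{f'\in\mathcal S_i}U_{t-1}(f')-U_{t-1}(f)$.

Given $c>0$, let $I_t$ indicate that in round $t$ some player uses a strategy trailing by more than $t^{-c}W_t$. The play is **mean-based** if, for some $c>0$, we have $\bar I_t\le t^{-c}$ for all large $t$. The property persists when $c$ is decreased. It is a pathwise, polynomial-rate version of the notion of Braverman *et al.* [6], and it places no restriction on how near-ties are broken.

## 3. META-BIDDING ALGORITHMS

### 3.1 Model Description

A *choice map* $Q$ sends score vectors to mixed strategies. For $\Lambda\ge1$, we call it *$\Lambda$-regular* if, for all $v,f,g$:

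- **(R1)** $Q_f(v)-Q_g(v)\le\Lambda\max(v_f-v_g,0)$;
- **(R2)** $Q_f(v)\le\Lambda(v_g-v_f)^{-2}$ whenever $v_g>v_f$.

Exponential weights ($Q_f\propto e^{v_f}$), Euclidean projection ($Q_f=(v_f-\xi)_+$) and the Tsallis map ($Q_f=(\xi-v_f)^{-2}$) are all 2-regular, where $\xi$ is the normalising constant. The perturbed leader is regular if its noise is i.i.d. with bounded density and finite variance. There (R1) follows from symmetry and the density bound, and (R2) from Chebyshev's inequality.

A **smoothed learner** has a regular choice map and a *temperature* $\tau_t=\kappa t^{-a}W_t$, where $\kappa,a>0$. Her *nominal distribution* in round $t+1$ is $Q(U_t/\tau_t)$. We consider two kinds of feedback.

- With full information, she samples from the nominal distribution. Taking $r=1$ and $a=1/2$ gives the usual learning rate of order $1/\sqrt t$.
- With bandit feedback, she runs an anytime version of ELP. Here $Q$ is exponential weights, and she samples from $(1-t^{-d})Q(\hat U_t/\tau_t)+t^{-d}\pi$, where $0<d<r$. The distribution $\pi$ reveals the payoff of each strategy with probability at least $1/|\mathcal S_i|$. The score $\hat U_t$ uses importance-weighted estimates of the utilities, shifted to be non-negative. Without side observations this is a version of Exp3 [2].

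Players randomise independently. We allow a *warm-up*, in which the actual and nominal distributions are uniform. For the lower bound, we call a learner **gradual** if $a\le r/2$ and, in the bandit case, also $a<\min\{d,(r-d)/2\}$.

### 3.2 Analysis

**LEMMA 1.** *Let $X_t$ be an adapted sequence with $0\le X_t\le Bt^d$ and conditional means $\mu_t\le Bt^{-\nu}$, where $d,\nu\ge0$ and $d+\nu<r$. Then $\bar\mu_t=O(t^{-\nu})$ and, with probability at least $1-2t^{-3}$,*
$$|\bar X_t-\bar\mu_t|=O\big(t^{(d-r-\nu)/2}\ln t\big).$$

PROOF. The weights are non-decreasing, so $\bar\mu_t\le\frac Bt\sum_{\ell\le t}\ell^{-\nu}=O(t^{-\nu})$. The difference $\bar X_t-\bar\mu_t$ is a sum of martingale increments bounded by $\beta=Bt^{d-r}$. Their total conditional variance is at most $\beta\bar\mu_t\le V$, for a deterministic $V=O(t^{d-r-\nu})$. By Freedman's inequality [10], such a sum exceeds $\sqrt{2Vx}+2\beta x/3$ in absolute value with probability at most $2e^{-x}$. Take $x=3\ln t$. □

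**LEMMA 2.** *The play of smoothed learners is almost surely mean-based. Suppose also that they are gradual, share their temperatures, and have a warm-up of $N$ rounds. Then there are $c>0$ and $\nu>a$ such that, with probability $1-O(N^{-2})$, for all $t\ge N$:*

*(i) $\sum_{N<\ell\le t}\omega_\ell I_\ell=O(t^{-\nu}W_t)$;*

*(ii) for every strategy, the weight of the rounds up to $t$ in which it is used differs by $o(W_t)$ from the weighted sum of its nominal probabilities.*

*These bounds do not depend on $N$.*

PROOF. Let $N$ be at least the length of the warm-up. A bandit learner's estimate in round $t$ is $O(t^d)$. It is unbiased given the past and the other players' current strategies. By Lemma 1, with probability $1-O(N^{-2})$,
$$\|\hat U_t-U_t\|_\infty=O\big(W_t\,t^{-(r-d)/2}\ln t\big)\quad\text{for all }t\ge N.\tag{2}$$

Take $c$ small and $0<\nu<\min\{r,d,2a-2c\}$ for all players. With full information, omit $d$ and put $\hat U=U$. By (R2), a player uses a strategy whose *estimated* score trails by more than $t^{-c}W_t/2$ with conditional probability $O(t^{-\nu})$. Under (2), for large $t$, this event must occur whenever $I_t=1$. Lemma 1 now gives (i).

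For small $c$ we may take $\nu>c$. The first $N$ rounds add only $O(1/t)$ to $\bar I_t$, so the play is mean-based on this event. Letting $N\to\infty$ proves the first claim.

For gradual learners we may take $\nu>a$. By (2), their actual and nominal distributions differ by a negative power of $t$. Lemma 1 with $d=\nu=0$ then gives (ii). □

## 4. LEARNING IN ARBITRARY GAMES

In this section and the next, bounds are stated for utilities rescaled to $[0,1]$.

### 4.1 Stable Sets

For $A\subseteq Z$, let $A_i$ and $A_{-i}$ be its projections onto player $i$ and onto the other players. A non-empty set $A$ is *unstable* if there are a player $i$, a strategy $f\in A_i$ and a mixture $\phi$ over $\mathcal S_i$ such that
$$u_i(\phi,g)\ge u_i(f,g)\quad\text{for all }g\in A_{-i},$$
with strict inequality for some $g\in A_{-i}$. Otherwise it is **stable**. This adapts the co-undominated supports of [11].

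Let $Z^*$ be the union of the stable sets. For each unstable set, fix one witness $(i,f,\phi,g)$ with strict inequality at $g$. Let $\delta\in(0,1]$ be a lower bound on these strict gaps, and put $K=5/\delta$.

### 4.2 Convergence Analysis

The next lemma replaces the assumption of convergence. Until $g$ has been used often, we may ignore it. Afterwards, $f$ trails too far to be used. In both periods the game shrinks.

**LEMMA 3.** *Let $t_0<t_1$. Call a round faulty if some player uses a strategy trailing by more than $W_{t_0}$. Suppose that $\omega_{t_1}\le W_{t_0}$, and that the faulty rounds up to $t_1$ have total weight at most $W_{t_0}$. Then $(t_0,t_1]$ splits into at most $2^{|Z|}$ blocks $(p,q]$. Each block has a set $A$, empty or stable, such that the rounds $t\le q$ with $z_t\notin A$ have total weight at most $K^{|Z|}W_p$.*

PROOF. Say that a triple $(p,q,A)$ with $t_0\le p<q\le t_1$ has *level* $j$ if $|A|\le|Z|-j$ and the rounds $t\le q$ with $z_t\notin A$ weigh at most $M=K^jW_p$. The triple $(t_0,t_1,Z)$ has level 0.

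Take a triple of level $j$ whose set is unstable, with witness $(i,f,\phi,g)$. Let $p'$ be the largest integer in $[p,q]$ such that the rounds in $(p,p']$ with $z_{t,-i}=g$ weigh at most $3M/\delta$.

If $p'>p$, put $A'=\{z\in A:z_{-i}\ne g\}$. The rounds up to $p'$ outside $A'$ weigh at most $M+W_p+3M/\delta\le KM$. So $(p,p',A')$ has level $j+1$.

If $p'<q$, maximality shows that the rounds in $(p,p']$ with $z_{t,-i}=g$ weigh more than $3M/\delta-\omega_{t_1}\ge2M/\delta$. Only rounds outside $A$ can favour $f$ over $\phi$. Hence, for all $t\in(p',q]$,
$$U_{t-1}(\phi)-U_{t-1}(f)>2M-M\ge W_{t_0}.$$
Every use of $f$ in $(p',q]$ is therefore faulty. Put $A''=\{z\in A:z_i\ne f\}$. The rounds up to $q$ outside $A''$ weigh at most $W_{p'}+M+W_{t_0}\le K^{j+1}W_{p'}$. So $(p',q,A'')$ has level $j+1$.

We split in this way until no set is unstable. A set of level $|Z|$ is empty, so the recursion has depth at most $|Z|$. □

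**THEOREM 4.** *In every finite game, every mean-based play satisfies*
$$\sum_{t\le T}\rho_t\,\mathbf 1[z_t\notin Z^*]=O(\Psi(T)).$$

PROOF. We may assume $c\le r$. Given a large $t_0$, let $t_1$ be the first round with $W_{t_1}\ge t_0^cW_{t_0}/2$. Then $W_{t_1}\le t_0^cW_{t_0}$, so
$$t^{-c}W_t\le W_{t_0}\quad\text{for all }t\in(t_0,t_1].$$
In particular $\omega_{t_1}\le W_{t_0}$. No round up to $t_0$ is faulty, and each faulty round in $(t_0,t_1]$ has $I_t=1$. The faulty rounds thus weigh at most $t_1^{-c}W_{t_1}\le W_{t_0}$, and Lemma 3 applies.

In a block $(p,q]$, the rounds outside $A$ contribute at most
$$\int_0^{K^{|Z|}W_p}\frac{dv}{W_p+v}=\ln\big(1+K^{|Z|}\big)$$
to the sum of $\rho_t=\omega_t/W_t$. So the window $(t_0,t_1]$ contributes at most a constant depending only on the game.

By (1), we have $t_1\le t_0^2$ and $\sum_{t_0<t\le t_1}\rho_t\ge\frac c3\ln t_0$. Therefore $\Psi(t_1)-\Psi(t_0)\ge c/6$. Apart from a fixed initial segment, the first $T$ rounds are covered by $O(\Psi(T))$ consecutive windows. □

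## 5. GAMES OF PERFECT INFORMATION

With two players, if $A$ is stable then so is $A_0\times A_1$, since the two sets have the same projections. It therefore suffices to understand stable product sets.

### 5.1 Stable Sets in Game Trees

Consider a finite two-player tree of perfect information, possibly with chance moves. It satisfies the *single payoff condition* if the following holds at every decision node. Whenever two pure profiles choose different actions there and give its owner the same expected utility in that subgame, they also give the other player the same utility. Generic games and zero-sum games satisfy this condition.

The condition and the next argument follow the treatment of self-admissible sets in [4].

**LEMMA 5.** *Under the single payoff condition, both utilities are constant on every stable product set $A$.*

PROOF. Call a node $h$ *live* if some profile of $A$ reaches it with positive probability. These profiles form a product $A_0(h)\times A_1(h)$. We show by backward induction that they all give the same utility vector $v(h)$ in the subgame at $h$. This is immediate at leaves and chance nodes.

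Let player $i$ own $h$, and suppose that two live children satisfy $v_i(h')<v_i(h'')$. Take $f\in A_i(h')$ and $f''\in A_i(h'')$. Let $\phi$ follow $f''$ in the subtree at $h$, and $f$ elsewhere. Against every strategy in $A_j(h)$, the strategy $\phi$ earns strictly more than $f$. Against the rest of $A_j$ it earns the same. This contradicts stability.

So player $i$ is indifferent among the live children. The single payoff condition then makes their utility vectors equal. □

The dollar auction satisfies the condition if $\sigma_0+\sigma_1=1$, since it is then zero-sum. It also does so whenever both coefficients avoid a certain finite set, because two distinct profit vectors give equal utility for at most one value of $\sigma_i$. Non-spiteful players need a separate argument, as they are indifferent to what the opponent pays.

**LEMMA 6.** *In a tie-free auction between non-spiteful players, utilities are constant on every stable product set, and no profile in such a set escalates.*

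PROOF. We prove two claims by backward induction over the live decision nodes. Exactly one action is used at the node, and from that node on only the eventual winner bids.

Let the owner of the node have standing bid $x$. By induction, each used action has a unique continuation. As in Lemma 5, all used actions give her the same profit. This profit is at least $-x$, since otherwise we could substitute the continuation that never bids again.

A used bid $y$ must therefore lead her to win. By induction the opponent does not bid again, so her profit is $s-y$. A used action that is not a bid gives $-x$. This includes offering the first turn: by induction, an opponent who then bids wins, and she never bids.

In a tie-free auction the numbers $-x$ and $s-y$ are all distinct. So only one action is used, and both claims follow. □

### 5.2 Convergence Analysis

We measure the distance from equilibrium in three ways.

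- $B_t$ indicates that $z_t$ is not in the support of any Nash equilibrium with the same utility vector as $z_t$.
- $\mathrm{gap}_t$ is the largest gain from a unilateral deviation when the players independently use their average strategies $\bar z_{t,0}$ and $\bar z_{t,1}$.
- $E_t$ indicates that the auction in round $t$ escalates.

**THEOREM 7.** *Consider a two-player game of perfect information with the single payoff condition, or a tie-free auction between non-spiteful players. Every mean-based play satisfies*
$$\sum_{t\le T}\rho_t\,(B_t+\mathrm{gap}_t)=O(\Psi(T)).$$
*In the latter case we also have $\sum_{t\le T}\rho_tE_t=O(\Psi(T))$.*

PROOF. Let $A_0\times A_1$ be stable, with constant utility vector $v$. We use a standard fact [19]: in a finite two-player game, a strategy that no mixture weakly dominates is a best response to some fully mixed strategy of the opponent.

Apply it to any $f\in A_i$, with the opponent restricted to $A_j$. We obtain a mixture with support $A_j$ against which player $i$ can earn at most $v_i$. The two mixtures form a Nash equilibrium with support $A_0\times A_1$ and utilities $v$. Theorem 4 and Lemma 6 now give the bounds on $B_t$ and $E_t$.

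For the gap, take a block $(p,q]$ with set $A$ from the proof of Theorem 4, and put $M=K^{|Z|}W_p$. Let $t\in(p,q]$ satisfy $W_t>2M$. The rounds up to $t$ that are faulty or outside $A$ weigh at most $2M$. So there is a last round $\ell\le t$ that is neither, and $W_t-W_{\ell-1}\le3M$. For each player $i$,
$$\max_{f\in\mathcal S_i}U_t(f)\le U_{\ell-1}(z_{\ell,i})+4M\le v_iW_t+5M.$$
The product of the average strategies puts probability at least $1-2M/W_t$ on $A_0\times A_1$. Hence $\mathrm{gap}_t\le\min\{1,7M/W_t\}$ throughout the block. The block contributes at most
$$\int_{W_p}^\infty\min\{1,7M/w\}\,\frac{dw}{w}=1+\ln\big(7K^{|Z|}\big),$$
and there are $O(\Psi(T))$ blocks. □

Note that the theorem also covers two-bidder first-price auctions with a finite bid grid, values off the grid and a fixed tie-breaking order. Such an auction is the normal form of a descending auction in which no mover is ever indifferent.

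## 6. RECURRENT ESCALATION WITH THRESHOLDS

We now show that Theorem 7 is tight. Once a bidder has deterred her opponent, her willingness to fight is no longer tested. As the temperature grows, the evidence for fighting is washed out. The opponent then attacks, a long conflict follows, and the roles are reversed.

### 6.1 The Auction

The auction $\Gamma_k$ has stake $2k$, budget $3k-1$ and non-spiteful players. Only player 0 may open. The permitted bids are $k-1,\ k,\ k+1,\ 3k-1$, in this order.

Let $f_j$ and $g_j$ be the threshold strategies of players 0 and 1 that bid at most $j$ times. The profits are:

| | $g_0$ | $g_1$ | $g_2$ |
|---|---|---|---|
| $f_0$ | $0,\ 0$ | $0,\ 0$ | $0,\ 0$ |
| $f_1$ | $k+1,\ 0$ | $-(k-1),\ k$ | $-(k-1),\ k$ |
| $f_2$ | $k+1,\ 0$ | $k-1,\ -k$ | $-(k+1),\ -(k-1)$ |

For $k\ge2$ the auction is tie-free, and no mover is indifferent between outcomes that follow different moves.

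### 6.2 Setting of the Analysis

Fix $\Lambda$, and let $k$ be large in terms of $\Lambda$. Consider two gradual learners with $\Lambda$-regular choice maps, common temperatures and a warm-up of $N$ rounds. We work on the event of Lemma 2. Below, $o(\cdot)$ refers to $N\to\infty$ with everything else fixed, and is uniform in time.

Let round $t$ occupy the interval of *dates* $(W_{t-1},W_t]$, where $W_0=0$. Let $n_j(w)$ and $m_j(w)$ be the lengths of time for which $f_j$ and $g_j$ have been used by date $w$. Let $x_j$ and $y_j$ be their nominal probabilities. The scores of $f_0$ and $g_0$ are zero, and the other scores are
$$\begin{aligned}U(f_1)&=S=(k+1)w-2k(m_1+m_2),\\ U(f_2)&=F=S+D,\qquad D=(2k-2)m_1-2m_2,\\ U(g_2)&=G=kn_1-(k-1)n_2,\qquad U(g_1)=G-n_2.\end{aligned}$$
Since $n_2\ge0$, (R1) always gives $y_1\le y_2$.

Extend the temperature to all dates by interpolating $\ln\tau$ linearly in $\ln w$. Then $\tau(w)=o(w)$. By (1) and $a\le1/2$,
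$$(w'/w)^{1/2}\le\tau(w')/\tau(w)\le w'/w\quad\text{for }W_N\le w\le w'.\tag{3}$$
Within round $t$, the vector $U/\tau$ changes by $O(t^{a-r})=o(1)$. So we may apply (R1) and (R2) at the current date, with an $o(1)$ error in the scaled scores.

We use three conventions.

*Drift.* The drift of a score is obtained by replacing $n_j,m_j,w$ with $x_j,y_j,1$. By Lemma 2(ii), a score changes over $[w,w']$ by the integral of its drift, up to $o(w')$.

*Idle strategies.* A strategy is *idle* while it trails by at least $\varepsilon w$, for some $\varepsilon>0$ independent of $N$. By (R2), its nominal probability is then $o(1)$. By Lemma 2(i), idle strategies are used for time $o(\tau(w))$ between dates $W_N$ and $w$. Letting $\varepsilon\to0$ gives a further fact:

> (†) Suppose that, for some $v^*$, a strategy trails by at least $|v-v^*|/5-o(w)$ at every date $v$ of an interval ending at $w$. Then it is used there for time $o(w)$.

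*Persistence.* When we argue "as long as" an inequality holds, we derive a strictly stronger one. By continuity, the inequality then holds on the whole interval.

### 6.3 The Cycle

Call a date $w$ **calm** if $m_1+m_2\le w/k^3$ and $n_2\ge w/3$.

**LEMMA 8.** *Let $N$ be large, and let $w_0\ge W_N$ be a calm date in round $t$. Then there are a calm date $w_6\le t^4w_0$ and an interval $[w_2,2w_2]\subset[w_0,w_6]$ on which $(f_1,g_2)$ is played for all but $o(w_2)$ of the time. The gap is at least $k/10$ in the rounds ending in $[3w_2/2,2w_2]$.*

PROOF. *Step 1: player 0 forgets.* Put $\theta=1/(8k\Lambda)$. Let $w_1$ be the first date from $w_0$ on at which $D\le\theta\tau$.

Suppose that $w_1>w_0$, and consider dates up to $w_1$. As long as $n_2\ge w/4$, strategy $g_1$ is idle, so $m_1\le w_0/k^3+o(\tau)$. Since $D>0$, we have $m_1+m_2\le km_1\le2w/k^2$. Thus $S\ge kw$, and $f_0$ is idle. By (R1), $x_2\ge1/2-o(1)$. So $n_2\ge w/3-o(w)$, and the assumption persists.

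It follows that $D\le2km_1\le w_0+o(\tau)$, so $w_1$ is finite. Whether or not $w_1=w_0$, at date $w_1$ we have
$$\tau(w_1)\le2w_0/\theta,\qquad m_1+m_2\le2w_1/k^2,\qquad n_2\ge w_1/4.$$

*Step 2: attacking becomes profitable.* On $[w_1,20kw_1]$ strategy $g_1$ is idle, so $D\le2\theta\tau$. By (R1), wherever $f_0$ is also idle, the drift of $G$ is
$$\tfrac12(x_1+x_2)-(k-\tfrac12)(x_2-x_1)\ge\tfrac12-2k\Lambda\theta-o(1)\ge\tfrac15.\tag{4}$$

Let $w_2$ be the first date from $w_1$ on at which $G\ge0$. Consider $w_1<w\le\min\{w_2,6kw_1\}$. As long as $S\ge w$, inequality (4) applies and gives
$$G(v)\le-(w-v)/5+o(w)\quad\text{for }v\in[w_1,w].$$
By (†), $m_1+m_2\le2w_1/k^2+o(w)$. Hence $S\ge kw$, and the assumption persists.

Since $G(w_1)\ge-kw_1$, inequality (4) forces $w_2\le6kw_1$. We also have
$$kw_2\le S(w_2)\le(k+1)w_2.$$

*Step 3: escalation.* The score $S$ falls at rate at most $k-1$. So $S\ge w_2$ on $[w_2,2w_2]$, and $f_0$ is idle there. By (4), $G\ge(w-w_2)/5-o(w)$. By (†), player 1 uses $g_2$ for all but $o(w_2)$ of this interval.

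Consequently $D\le-2(w-w_2)+o(w)$. By (†) again, player 0 uses $f_1$ for all but $o(w_2)$ of the interval.

On $[3w_2/2,2w_2]$ we thus have $G\ge kw/4$, while $m_0\ge0.4w$ by Step 2. Player 1 would gain at least $k/10$ by moving the probability of $g_0$ in his average strategy to $g_2$. This proves the claim about the gap.

At date $2w_2$, up to errors of $o(w_2)$,
$$G\ge kw_2,\qquad D\le-2w_2,\qquad S\le2w_2,\qquad n_2\le w_2.$$
Until $w_3=3w_2$, strategy $g_1$ stays idle. So $D\le-w_2$, and $f_2$ is idle. Then $G\ge kw_2-o(w_2)$, and $g_0$ is idle. Player 1 therefore keeps using $g_2$, and $S$ keeps falling at rate $k-1$. Writing $G_3=G(w_3)$, at date $w_3$ we obtain
$$F\le S\le-w_3,\qquad w_3\le G_3\le kw_3,\qquad (k-1)n_2\le G_3,\qquad kn_1\le2G_3.\tag{5}$$

*Step 4: player 1 forgets.* Put $L=2\sqrt{\Lambda k}$, and define $w_4$ by $\tau(w_4)=G_3/L$. Since $\tau(w)=o(w)$, we have $w_4\ge2w_3$.

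On $[w_3,w_4]$, as long as $S,F\le-w/4$, both $f_1$ and $f_2$ are idle. So $G/\tau\ge L-o(1)$, and (R2) gives $y_0\le1/(4k)+o(1)$. The drift of $S$ is $2ky_0-(k-1)$, and the drift of $F$ is
$$(k+2)y_0-1-k(y_2-y_1).\tag{6}$$
Both are at most $-1/2$. Hence $S,F\le-w/2+o(w)$, and the assumption persists.

On $[w_4/2,w_4]$, inequalities (3) and (5) give $n_2/\tau\le2L/(k-1)+o(1)$. For large $k$, (R1) then yields $y_1\ge0.4$. Thus $m_1(w_4)\ge(0.2-o(1))w_4$, and
$$D(w_4)\ge kw_4/3.$$

*Step 5: player 0 returns.* Put $w_5=k^{5/4}w_4$ and $w_6=9k^3w_5$. On $[w_4,w_6]$, as long as $D\ge w_4$, strategy $f_1$ stays idle. By (3) and (5),
$$\frac{G+(k-1)n_2}{\tau}=\frac{kn_1}{\tau}\le2L\sqrt{w_4/w}+o(1).\tag{7}$$

Put $\lambda=7\Lambda L/k=14\Lambda^{3/2}k^{-1/2}$. We claim that $y_2-y_1\le\lambda$. If $n_2/\tau\le6L/k$, this follows from (R1). Otherwise (7) gives $G/\tau\le-2L$, and (R2) gives $y_2\le\Lambda/L^2\le\lambda$.

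The drift of $D$ is therefore at least $-2\lambda$. For large $k$, up to date $8w_5$,
$$D\ge\big(k/3-16\lambda k^{5/4}-o(1)\big)w_4\ge3w_4.$$

From $w_5$ on, (7) gives $G/\tau\le4\sqrt\Lambda\,k^{-1/8}+o(1)$. For large $k$, (R1) gives $y_1\le y_2\le y_0+1/8$, so $y_0\ge1/4$. By (6), the drift of $F$ is at least $k/5$. Since $F(w_5)\ge-(k+1)w_5$, we have $F\ge w$ from $7w_5$ on.

From that date $f_0$ is idle too, so $n_2\ge w-7w_5-o(w)$. By (7), $G\le-w$ from $8w_5$ on. Then $g_1$ and $g_2$ are idle, so $D\ge2w_4$, and the assumption persists until $w_6$.

At date $w_6$ we have $m_1+m_2\le8w_5+o(w_6)\le w_6/k^3$ and $n_2\ge w_6/3$. So $w_6$ is calm.

*Length of the cycle.* Suppose that $w$ lies in round $\ell$, that $w'\ge w$, and that $\tau(w')=O(w)$. Then (3) gives $w'/w=O(\ell^{2a})=O(\ell)$. Applied to $w_0$ and $w_1$, this gives $w_3=O(t)w_0$. By (1), the date $w_3$ lies in a round $O(t^2)$. Applied to $w_3$ and $w_4$, it gives $w_6=O(t^3)w_0\le t^4w_0$. □

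### 6.4 The Lower Bound

**THEOREM 9.** *For every $\Lambda$ and all sufficiently large $k$, the following holds in $\Gamma_k$. Let both bidders be gradual learners with $\Lambda$-regular choice maps, common temperatures and a warm-up of $N$ rounds. With probability tending to 1 as $N\to\infty$,*
$$\limsup_{t\to\infty}\bar E_t\ge0.49,\qquad\sum_{t\le T}\rho_tE_t=\Theta(\Psi(T)),\qquad\sum_{t\le T}\rho_t\,\mathrm{gap}_t=\Theta(\Psi(T)).$$
*For exponential weights with full information and no warm-up, the same holds with positive probability.*

PROOF. The upper bounds follow from Lemma 2 and Theorem 7. For the lower bounds, we first find a calm date.

Put $W=W_N$. By Lemma 2(ii), at date $W$ we have, up to $o(W)$,
$$F=(k-1)W/3,\qquad D=(2k-4)W/3,\qquad G=W/3.$$
Until date $(1+1/k)W$, both $F$ and $D$ stay above $W$. So $f_0$ and $f_1$ are idle, and $G$ falls below $-W/2$.

From then until $2k^3W$, as long as $F,D\ge W/2$ and $G\le-W/4$, every strategy except $f_2$ and $g_0$ is idle. Under $(f_2,g_0)$, the score $F$ rises, $D$ is constant and $G$ falls. So these inequalities persist, and the date $2k^3W$ is calm.

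Lemma 8 now gives an infinite sequence of consecutive cycles. In each of them, $\bar E_t\ge1/2-o(1)$ at date $2w_2$. Each cycle adds at least $0.4$ to $\sum\rho_tE_t$, and at least $k/50$ to $\sum\rho_t\,\mathrm{gap}_t$. By (1), a cycle that starts in round $t$ adds at most $(4\ln t+2)/\ln t\le5$ to $\Psi$. The lower bounds follow.

Without a warm-up, exponential weights gives every history of $N$ rounds positive probability. Its later behaviour depends only on that history, which proves the last claim. □

**COROLLARY 10.** *On the event constructed in the proof of Theorem 9:*

*(a) If $r<1$, then $\Theta(T/\log T)$ of the first $T$ auctions escalate.*

*(b) If $r=1$, the fraction of escalated auctions has lower limit $0$ and upper limit at least $0.49$. The number of periods $(2^j,2^{j+1}]$ up to $T$ in which more than a third of the auctions escalate is $\Theta(\log\log T)$.*

PROOF. (a) We have $\sum_{t\le T}E_t\le T^r\sum_{t\le T}\rho_tE_t=O(T/\log T)$. Conversely, $(T/2,T]$ contains $\Omega(T^{1-r}/\log T)$ complete cycles. Each of them has at least $0.4(T/2)^r$ escalated auctions.

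(b) Since $\sum_{t\le T}E_t/t=o(\log T)$, summation by parts shows that the lower limit is zero. Each period in question adds at least $1/6$ to this sum, which bounds their number. Conversely, each interval $[w_2,2w_2]$ covers at least half of some period, and different cycles give different periods. □

Note that in (a), bringing the frequency of escalation below a small $\epsilon$ takes $\exp(\Theta(1/\epsilon))$ rounds in a fixed $3\times3$ game. In (b), the empirical play does not converge at all.

## 7. AUCTION WITH THREE BIDDERS

Theorem 4 holds for any number of players. With three, however, a stable set need not extend to a stable product.

Let bidders 1, 2 and 3 move cyclically, with every pass final. The auction ends when nobody can outbid the leader, or when everybody has passed.

**THEOREM 11.** *Let $s=9/2$ and $b=7$, with three non-spiteful bidders. No Nash equilibrium escalates. Yet there is a play that is mean-based for every $r$, keeps every bidder's regret bounded above, and escalates in $4/9$ of the rounds.*

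PROOF. The support of a Nash equilibrium is a stable product set. The proof of Lemma 6 applies to such sets with three bidders, which gives the first claim.

For the second claim, let every bidder bid 7 after every history not listed below.

- Bidder 1 opens with 1, and passes after $(1,2,\text{pass})$. After $(1,2,3)$ she passes if *lenient*, and bids 7 otherwise.
- Bidder 2, after $(1)$, bids 2 in rounds of type I and passes in rounds of type II. He passes after $(1,2,3,\text{pass})$.
- Bidder 3, after $(1,2)$, passes in type I and bids 3 in type II. She passes after $(1,\text{pass})$.

The play has period 27, with 12 rounds of type I and 15 of type II. Bidder 1 is lenient in two thirds of the rounds of each type. Exactly the rounds of type I escalate.

We check that each strategy used is a best response to the joint distribution of the other two bidders over a period. At the listed histories that can arise, any other bid either equals 7 or is answered by 7, and is worse than passing. The remaining choices are as follows.

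- For bidder 1, opening with 1 earns $\frac59\cdot\frac72-\frac49=\frac32$. The history $(1,2,3)$ never arises against her opponents, so both of her strategies are optimal.
- For bidder 2, bidding 2 earns $\frac49\cdot\frac52-\frac59\cdot2=0$, the same as passing.
- For bidder 3, bidding 3 after $(1,2)$ earns $\frac23\cdot\frac32-\frac13\cdot3=0$, the same as passing.

The weights are non-decreasing, so summation by parts shows that every strategy used trails by $O(\omega_t)=O(t^{-r}W_t)$. Hence the play is mean-based.

The realised average profits are $3/2$, $10/9$ and $0$. Each is at least the best-response value, so regret against the best fixed strategy is bounded above. □

## 8. RELATED WORK

### 8.1 Learning and Dominance

Milgrom and Roberts [16] showed that adaptive learners eliminate iteratively strictly dominated strategies. Marx [15] studied weak dominance under assumptions on the players' beliefs. Deng *et al.* [9] analysed mean-based learning in first-price auctions, and Nisan and Zerah [17] study a related class of domination-avoiding learners.

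The closest result to Theorem 4 is Lemma 1 of Kolumbus and Nisan [11], which describes the limit of mean-based play when a limit exists. Theorem 4 needs no limit and gives a rate. Corollary 10 shows that, with decreasing learning rates, a limit need not exist even in a generic game of perfect information.

### 8.2 Dynamics in Games of Perfect Information

In generic games of perfect information, the replicator dynamics [8] and the best-response dynamics [23] converge to Nash equilibria. Xu's theorem on approximate best responses [23] anticipates the qualitative content of Theorem 7.

The idea that drift off the path of play can upset an equilibrium comes from evolutionary game theory [3], and Ponti [20] used it to obtain cycles in the centipede game. Our contribution is the exact rate, together with a proof that the cycles recur forever under standard online algorithms whose smoothing vanishes.

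### 8.3 Lower Bounds for Regularised Learning

Cai *et al.* [7] proved an $\Omega(1/\log T)$ lower bound for the random iterate of optimistic exponential weights in zero-sum games. Their game depends on $T$, whereas $\Gamma_k$ is fixed and our bound concerns the average strategies. Anagnostides *et al.* [1] show non-convergence of the regularised leader in constrained optimisation.

## 9. CONCLUSIONS

We showed that two mean-based learners in a generic game of perfect information are out of equilibrium for an $O(1/\log t)$ share of the time, measured on the clock of their own averaging. For the standard algorithms this rate is exact, already in a small dollar auction. Learning therefore makes escalation rare on that clock, but need not end it.

Several questions remain. The constant in our upper bound is exponential in the number of strategy profiles, and we do not know its true size. The lower bound uses a warm-up or holds with positive probability, and for ELP it needs a slower learning rate than the regret-optimal one. Finally, the three-bidder play of Theorem 11 is constructed by hand, and the behaviour of exponential weights with three bidders is open.

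## APPENDIX

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $s,\ b,\ \sigma_i$ | Stake, budget, spitefulness |
| $Z,\ Z^*$ | All profiles, union of the stable sets |
| $z_t$ | Profile played in round $t$ |
| $\rho_t,\ \omega_t,\ W_t$ | Step size, weight of round $t$, total weight |
| $U_t(f)$ | Score of strategy $f$ |
| $Q,\ \tau_t$ | Choice map, temperature |
| $B_t,\ E_t$ | Indicators of a non-equilibrium outcome and of escalation |
| $\Psi(T)$ | $\sum_{t=2}^T\rho_t/\ln t$ |
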